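# On the Shape of the Posterior for the Number of Clusters in Dirichlet Process Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Dirichlet process prior the number of clusters has a log-concave distribution. We ask which shapes its posterior can take. For Gaussian location mixtures on the line, with any fixed concentration parameter and any fixed Gaussian prior on the means, every finitely supported shape is possible up to a shift. Specifically, every distribution on $\{N,\dots,2N\}$ is a total variation limit of posteriors, and so is every distribution on $N$ integers that are all at least $N$. The $N$ ratios of consecutive posterior probabilities between $N$ and $2N$ can be given any positive values exactly. We prove versions for uniform priors and for Pitman–Yor mixtures. For independent samples, the exponential growth rates of these $N$ ratios are arbitrary up to a common factor, and this fails for $N+2$ ratios.

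## 1 Introduction

Dirichlet process mixture models (DPMMs) [4, 8, 13] and Pitman–Yor process mixture models (PYPMMs) [17] treat the number $K_n$ of clusters among $n$ observations as an unknown. In applications its posterior is usually summarized by a mode or a credible interval.

The theory of this posterior mostly concerns its location. Miller and Harrison [14, 15] proved that it is inconsistent for the number of components of a finite mixture, and Alamichel et al. [2] extended this to other priors. Ascolani et al. [6] showed that a prior on the concentration parameter can restore consistency. Recently Ascolani [5] proved that $K_n$ grows logarithmically when the data come from a finite mixture and the concentration parameter is large enough.

Yang, Xia, Ho and Jordan [21] asked what can be said without a model for the data $x=(x_1,\dots,x_n)$. They gave lower bounds on
$$R(s|x)=\frac{\mathbb P(K_n=s+1\mid x)}{\mathbb P(K_n=s\mid x)}$$
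for Gaussian components with a uniform or Gaussian prior on the means. Their simulations suggest that $R(s|x)$ decays like $1/s$. This raises a question about the ratios taken together: *must $R(s|x)$ decrease in $s$, so that the posterior is unimodal, and if not, which sequences of ratios occur?*

There are reasons to expect monotonicity on the line. Under the Dirichlet process prior, $K_n$ is a sum of independent Bernoulli variables, so its law is log-concave. The optimal one-dimensional $k$-means cost is convex in $k$ [1, 9]. Cadez and Smyth [7] argued that the maximized log-likelihood of a mixture is concave, to first order, in the number of components. Nevertheless, we prove the following.

- With a uniform prior on a long interval $\Theta$ and concentration $\alpha$, the ratios $R(N|x),\dots,R(2N-1|x)$ can simultaneously take any values above $C_N\alpha/|\Theta|$. In this range, a lower bound of the form given in [21] is thus the only constraint, up to its dependence on $N$.
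- With any fixed Gaussian prior, these ratios can take any positive values. The whole posterior can approximate any distribution on $\{N,\dots,2N\}$, and any distribution on $N$ integers that are all at least $N$. For example, it can split its mass almost evenly between $2$ and $1000$ clusters, with almost nothing elsewhere.
- For independent samples from one fixed distribution, the $N$ ratios can eventually be in any prescribed order. Their growth rates are free up to a common factor, whereas those of $R(N|x),\dots,R(2N+1|x)$ obey a universal inequality.

We know of no earlier result on which shapes this posterior can have. The closest is that of Nobile [16], who found data-free constraints on the posterior of the number of *components* of a finite mixture. Those constraints come from empty components, which $K_n$ does not count. The form of our question follows Alavi et al. [3], who showed that the independence sequence of a graph can be ordered arbitrarily.

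Section 2 sets up the model. Section 3 treats the DPMM under uniform and Gaussian priors, and Section 4 treats the PYPMM. Section 5 concerns independent samples, and Section 6 discusses what remains open.

*Notation:* We write $Qu=\int u\,dQ$, $|F|$ for the total mass of a measure $F$, $H[y]=y^\top Hy$, and $(a)_j=a(a+1)\cdots(a+j-1)$. Positive constants $c,C$ may change from line to line and never depend on $n$.

## 2 Preliminaries

Let $f_\theta$ be the $\mathcal N(\theta,1)$ density and $\pi$ the prior on $\theta$. Fix $\alpha>0$ and $0\le\xi<1$, and put $V_s=\prod_{i=0}^{s-1}(\alpha+i\xi)$. In the PYPMM,
$$\mathbb P(K_n=s\mid x)\propto V_s\sum_{\{A_1,\dots,A_s\}}\prod_{l=1}^s(1-\xi)_{|A_l|-1}\int\prod_{i\in A_l}f_\theta(x_i)\,\pi(d\theta),\tag{1}$$
where the sum is over partitions of $\{1,\dots,n\}$ into $s$ blocks. The DPMM is the case $\xi=0$.

We will use an integral form of (1). Let $e_\theta(x)=f_\theta(x)/f_0(x)=e^{\theta x-\theta^2/2}$ and $e_F=\int e_\theta\,F(d\theta)$. For probability measures $Q$ and $G$, let
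$$\ell_Q(G)=Q\log e_G,\qquad L_s(Q)=\sup\{\ell_Q(G):G\text{ has at most }s\text{ atoms}\}.$$
Let $P_n$ be the empirical distribution of $x$. For $F=TG$ with $T=|F|$, put
$$\mathcal L(F)=e^{n-|F|}\prod_{i=1}^n\frac{e_F(x_i)}n=(T/n)^ne^{n-T}\,e^{n\ell_{P_n}(G)}.\tag{2}$$
Given $F=\sum_lw_l\delta_{\theta_l}$, let each observation $i$ independently *select* atom $l$ with probability $w_le_{\theta_l}(x_i)/e_F(x_i)$. Let $\Pi(F)$ be the probability that every atom is selected.

With $\rho(dw)=w^{-1-\xi}dw/\Gamma(1-\xi)$ we have $(1-\xi)_{b-1}=\int_0^\infty w^be^{-w}\rho(dw)$. Hence $\mathbb P(K_n=s\mid x)$ is proportional to
$$Z_s=\frac{V_s}{s!}\int\mathcal L(F)\,\Pi(F)\prod_{l=1}^s\rho(dw_l)\,\pi(d\theta_l).\tag{3}$$
We also need, for $u<1$,
$$\psi(u)=\int_0^\infty(e^{uw}-1)e^{-w}\rho(dw)=\begin{cases}-\log(1-u),&\xi=0,\\ \{1-(1-u)^\xi\}/\xi,&\xi>0.\end{cases}$$

We use three classical facts.

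- *Descartes' rule* [18, Part V]. A nonzero sum $\sum_jc_je^{\theta_jx}$ with $\theta_1<\theta_2<\cdots$ has at most as many real zeros, counted with multiplicity, as $(c_j)$ has sign changes.
- *The Poincaré–Miranda theorem* [10]. Let $h_1,\dots,h_N$ be continuous on a box in $\mathbb R^N$. If each $h_i$ is negative on the face where coordinate $i$ is smallest and positive on the opposite face, then the $h_i$ have a common zero.
- *Mecke's formula* [11, Chapter 4]. For a Poisson process, the expected sum of a nonnegative function over $s$-tuples of distinct points is its integral against the $s$-th power of the intensity.

Finally, call a set of integers $\mathcal K=\{k_0<\dots<k_N\}$, with $N\ge1$, *admissible* if $k_0=N$ and $k_N=k_{N-1}+1$. The set $\{N,\dots,2N\}$ is admissible. Any finite set whose size is at most its minimum can be made admissible by appending larger integers.

## 3 The Possible Posteriors of the DPMM

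### 3.1 Uniform prior

**Theorem 3.1.** *For every admissible $\mathcal K$ there is a constant $C_{\mathcal K}$ with the following property. Consider the DPMM with the uniform prior on an interval $\Theta$ of length at least $C_{\mathcal K}$. There is $\lambda\in(0,C_{\mathcal K}/|\Theta|]$ such that:*

*(i) For every distribution $\nu$ on $\mathcal K$ there are data sets $x^{(n)}\in\Theta^n$ for which the posterior of $K_n$ converges in total variation to $\nu*\mathrm{Poisson}(\alpha\lambda)$.*

*(ii) If $\mathcal K=\{N,\dots,2N\}$ and $R_N,\dots,R_{2N-1}>\alpha\lambda$, then for every large $n$ there is $x\in\Theta^n$ with*
$$R(s|x)=R_s\qquad(N\le s<2N).$$

*Remark.* The data stay within a distance of the midpoint of $\Theta$ that depends only on $\mathcal K$. The phenomenon is therefore not caused by the boundary of $\Theta$ or by a conflict between prior and data.

*Proof.* We allow a general $\xi$ and $\pi$ until the last paragraph, so that the argument can be reused. The three lemmas stated along the way are proved afterwards.

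Call a finitely supported probability measure $P$ a *background* if its gradient function $D(\theta)=Pe_\theta$, in the sense of Lindsay [12], satisfies the following:

- $D\le1$, with equality exactly at *sites* $0=t_0<t_1<\dots<t_J$ whose gaps exceed $2$;
- $D''(t_j)<0$ for all $j$, and $P$ has at least $J+1$ atoms.

By Descartes' rule, $1,e_{t_1},\dots,e_{t_J}$ are linearly independent on the support of $P$. Define
$$H_{jk}=P(e_{t_j}e_{t_k})-1-t_jt_k\qquad(1\le j,k\le J).$$
This matrix is positive definite, by (10) below. For $v\in\mathbb R^J$ and $k\ge1$, put
$$E_k=\min\{H[y-v]:y\ge0\text{ has at most }k-1\text{ nonzero coordinates}\},$$
$$S_k=E_1-E_k-(k-1).$$
The first lemma says that this sparse least squares problem can be designed with great freedom. Let $m_i=k_i-k_{i-1}-1$, so that $m_N=0$, and let $\eta=1/(2k_N)$.

**Lemma 3.2.** *Let $\mathcal G\subset(0,\infty)^N$ be compact and $\upsilon>0$. There are a background with $J=k_N-1$ and a continuous map $g\mapsto v(g)$ on $\mathcal G$ such that $E_k\ge E_N+N$ for $k<N$, and $|E_N-E_k-U_k(g)|\le\upsilon$ for $k\ge N$. Here*
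$$U_k(g)=\max\{g_1+\dots+g_i+(1+\eta)j\},\tag{4}$$
*the maximum being over integers $0\le i\le N$ and $0\le j\le m_1+\dots+m_i$ with $i+j\le k-N$.*

To turn $v$ into data, choose a function $z_v$ on the support of $P$, linear in $v$, with
$$Pz_v=0,\qquad t_jP(z_ve_{t_j})=(Hv)_j\quad(1\le j\le J).$$
Linear independence makes this possible. Fix a compact interval $I$ with the support of $P$ in its interior, and let $\|\cdot\|$ be the $C^2(I)$ norm. We consider probability measures $Q$ on $I$ such that, as $\epsilon\to0$,
$$|Qu-Pu-\epsilon P(z_vu')|\le o(\epsilon)\|u\|\qquad\text{for all }u\in C^2(I).\tag{5}$$
One example is the law $Q_{\epsilon,v}$ of $X+\epsilon z_v(X)$ with $X\sim P$. From now on, all estimates are uniform for $v$ in a compact set.

Let $d(\theta)=\min(1,\min_j|\theta-t_j|)$ and $t=(t_1,\dots,t_J)$. For a probability measure $G$, put
$$\Delta=\int d^2\,dG,\qquad y_j=G([t_j-1,t_j+1])\quad(1\le j\le J),\qquad r^2=\Delta+|y|^2.$$

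**Lemma 3.3.** *Assume (5).*

*(a) For every $G$, $\|e_G-1\|\le Cr$ and $\ell_Q(G)\le C\epsilon^2-cr^2$.*

*(b) Uniformly over $G$ with $r=O(\epsilon)$,*
$$\ell_Q(G)\le\tfrac12\epsilon^2\{E_1-H[y/\epsilon-v]+o(1)\}.$$
*Equality holds if $G=(1-\sum_jy_j)\delta_{\theta_0}+\sum_jy_j\delta_{\theta_j}$ with $y=O(\epsilon)$, $\theta_0=-t\cdot y+o(\epsilon)$, and $\theta_j=t_j+o(\sqrt\epsilon)$ for $j\ge1$.*

*(c) $L_k(Q)=\frac12\epsilon^2\{E_1-E_k+o(1)\}$.*

Now assume that $\pi$ has a bounded density which is bounded away from zero on $[-1,t_J+1]$. Define
$$\gamma=\frac{1+2\xi}4,\qquad\delta=\frac{1-\xi}6,\qquad\epsilon_n=\sqrt{\frac{2\gamma\log n}n},\qquad\lambda=\int\psi(D(\theta))\,\pi(d\theta).$$
The function $\psi\circ D$ is Lebesgue integrable, since it has Gaussian tails and at worst logarithmic singularities. So $0<\lambda<\infty$, and also $\xi\lambda<1$. Put
$$\bar V_k=\sum_{j\ge0}V_{k+j}\frac{\lambda^j}{j!},\qquad\mu_k(j)=\frac{V_{k+j}\lambda^j}{j!\,\bar V_k}.$$
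Explicitly, $\bar V_k=V_ke^{\alpha\lambda}$ if $\xi=0$, and $\bar V_k=V_k(1-\xi\lambda)^{-k-\alpha/\xi}$ otherwise.

**Lemma 3.4.** *There are nonnegative continuous functions $W_1,W_2,\dots$ of $x\in I^n$ such that the following hold whenever $P_n$ satisfies (5) with $\epsilon=\epsilon_n$.*

*(a) For fixed $k$,*
$$n^{1+\xi}W_k\le n^{\gamma\max_{k'\le k}\{S_{k'}-2\delta(k-k')\}+o(1)}.$$
*For $k\le J+1$, also $n^{1+\xi}W_k\ge n^{\gamma S_k-o(1)}$.*

*(b) For fixed $s$, $\ Z_s=(1+o(1))\,V_s\sum_{k\le s}W_k\lambda^{s-k}/(s-k)!$.*

*(c) For some fixed $k^*$, $\ \sum_sZ_s\le(1+o(1))\sum_{k\le k^*}\bar V_kW_k$.*

We now choose the data. Let $\beta=\min(\eta,\delta)/(8N)$. For $p\in[-\beta,\beta]^N$ define
$$\omega_0=0,\qquad\omega_i=p_i+\max_{i'<i}\omega_{i'},\qquad g_i=1-m_i\eta+\omega_i-\omega_{i-1}.$$
Then $|\omega_i|\le\min(\eta,\delta)/8$ and $g\in[1/4,2]^N$. Apply Lemma 3.2 to this cube with $\upsilon=\beta/4$. Take points $x_1^0,\dots,x_n^0$ in the support of $P$ whose frequencies are within $O(1/n)$ of $P$, and set
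$$x_i=x_i^0+\epsilon_nz_{v(g)}(x_i^0).$$
These data depend continuously on $p$ and satisfy (5).

After subtracting $k-N$, the pair $(i,j)$ in (4) has value
$$\omega_i-\eta(m_1+\dots+m_i-j)-(k-N-i-j).$$
This equals $\omega_i$ when both brackets vanish, which forces $k=k_i$. Otherwise it is at most $\omega_i-\eta$. Since $S_k-S_N=E_N-E_k-(k-N)$, we obtain
$$|S_{k_i}-S_N-\omega_i|\le\beta/4,\qquad S_k-S_N\le-\eta/2\quad(k\notin\mathcal K).$$
In particular $|S_{k_i}-S_N|\le\min(\eta,\delta)/4$. Lemma 3.4(a) now gives $W_{k_i}=n^{-1-\xi+\gamma S_{k_i}+o(1)}$, and $W_k=o(\min_iW_{k_i})$ for each fixed $k\notin\mathcal K$. Therefore, for $1\le i\le N$ and uniformly on the indicated faces,
$$\frac{W_{k_i}}{\sum_{i'<i}W_{k_{i'}}}\longrightarrow\begin{cases}\infty,&p_i=\beta,\\0,&p_i=-\beta.\end{cases}\tag{6}$$
We draw two conclusions.

**(A)** *For any $\nu$ on $\mathcal K$, the posterior can be made to converge in total variation to the law of $k+j$, where $k\sim\nu$ and $j\mid k\sim\mu_k$.*

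By a diagonal argument we may assume that $\nu$ is positive on $\mathcal K$. By (6) and the Poincaré–Miranda theorem, for large $n$ the $N$ ratios in (6) can be given any fixed positive values. So we can choose $p$ with $\bar V_{k_i}W_{k_i}=c_n\nu(k_i)$ for all $i$ and some $c_n>0$. Lemma 3.4(b) gives $Z_s/c_n\to\sum_{k\le s}\nu(k)\mu_k(s-k)$, and (c) gives $\limsup\sum_sZ_s/c_n\le1$. The lemmas of Fatou and Scheffé yield (A).

**(B)** *If $\mathcal K=\{N,\dots,2N\}$, any values $R_s>(\alpha+\xi s)\lambda$, $N\le s<2N$, are simultaneously attained by $R(s|x)$ for every large $n$.*

Indeed, Lemma 3.4(b) gives
$$R(s|x)=(1+o(1))(\alpha+\xi s)\,\frac{W_{s+1}+\sum_{k\le s}W_k\lambda^{s+1-k}/(s+1-k)!}{\sum_{k\le s}W_k\lambda^{s-k}/(s-k)!}.$$
Let $s+1=k_i$. By (6), this ratio tends to infinity on the face $p_i=\beta$, and is at most $(\alpha+\xi s)\lambda+o(1)$ on the face $p_i=-\beta$. The Poincaré–Miranda theorem, applied to the continuous functions $R(s|x)-R_s$, yields (B).

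Finally take $\xi=0$, so that $\mu_k=\mathrm{Poisson}(\alpha\lambda)$. By translation we may center $\Theta$ at zero. If $|\Theta|$ is large, then $\Theta$ contains $I$ and $[-1,t_J+1]$, and $\lambda\le|\Theta|^{-1}\int_{\mathbb R}\psi(D(\theta))\,d\theta$. The background depends only on $\mathcal K$, so (A) and (B) prove the theorem. ∎

*Proof of Lemma 3.2.*

**Step 1: a supply of matrices.** Let $\bar t_1<\dots<\bar t_J$ have gaps at least a large absolute constant $h_0$. Consider a finite sum
$$\tilde H[y]=\sum_i\kappa_i\Big(\sum_je^{-(\bar t_j-b_i)^2}y_j\Big)^2\tag{7}$$
with weights $\kappa_i>0$ and centers $b_i\in\mathbb R$. We show that $\tilde H$ is a limit of matrices $H$ of backgrounds, after positive rescalings of the coordinates. Such a rescaling, applied also to $v$, leaves every $E_k$ unchanged.

We may assume $\sum_i\kappa_i=1/2$. Let $\varphi(u)=e^{-u^2/2}$. For large $A$, put $t_0=0$, $t_j=\bar t_j+A$, and
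$$D(\theta)=\sum_{j=0}^Jc_j\varphi(\theta-t_j')+\sum_i\kappa_i\varphi(\theta-2A-2b_i),$$
where $|c_j-1|\le1/4$ and $|t_j'-t_j|\le1/4$. Let $D_j$ be $D$ without the $j$-th term of the first sum. It is arbitrarily small in $C^2[t_j-1,t_j+1]$ when $h_0$ and $A$ are large. The conditions $D(t_j)=1$ and $D'(t_j)=0$ read
$$t_j'=t_j-\tau_j,\qquad c_j=\frac{1-D_j(t_j)}{\varphi(\tau_j)},\qquad\text{where }\tau_j=\frac{D_j'(t_j)}{1-D_j(t_j)}.$$
The right sides map the box of parameters $(c_j,t_j')$ continuously into a small neighborhood of its center. Brouwer's theorem gives a solution.

For this solution, $D$ is $C^2$-close to $\varphi(\cdot-t_j)$ on $[t_j-\frac12,t_j+\frac12]$, so $D''<0$ there. Outside these intervals, $D$ is at most $\max(\varphi(\frac12),\frac12)$ plus a small error, so $D<1$. Since $\varphi(\theta-x)=\varphi(x)e_\theta(x)$, we have $D(\theta)=Pe_\theta$ for a finitely supported measure $P$ of mass $D(0)=1$. Thus $P$ is a background.

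Finally, $P(e_{t_j}e_{t_k})=e^{t_jt_k}D(t_j+t_k)$. As $A\to\infty$,
$$\varphi(t_j)\varphi(t_k)H_{jk}=\varphi(t_j-t_k)D(t_j+t_k)+o(1)\to\sum_i\kappa_ie^{-(\bar t_j-b_i)^2-(\bar t_k-b_i)^2}=\tilde H_{jk}.$$

**Step 2: a model matrix.** Name the $J=2N-1+\sum_im_i$ coordinates of $y$, from left to right, as
$$q_1\ \big|\ a_1,u_{1,1},\dots,u_{1,m_1},q_2\ \big|\ \cdots\ \big|\ a_{N-1},u_{N-1,1},\dots,u_{N-1,m_{N-1}},q_N.$$
Give the points $\bar t_j$ spacing $h$ within each block and spacing $h'$ between blocks. For $\Lambda\ge1$, put $\Lambda_i=\Lambda^{N-i}$, $\zeta=e^{-h^2}$, and
$$\Sigma_i(y)=\sum_{l=1}^{m_i}\zeta^{l^2}u_{i,l}+\zeta^{(m_i+1)^2}q_{i+1}\quad(i<N),\qquad\Sigma_N=0.$$
Define
$$H^*[y]=\sum_{i<N}2\Lambda_i^2\big\{(q_i+a_i)^2+(a_i+\Sigma_i(y))^2\big\}+\sum_{i,l}u_{i,l}^2+q_N^2.$$
This form is positive definite when $\zeta=0$ and $\Lambda=1$, and it increases with $\Lambda$. Hence $H^*[y]\ge c|y|^2$ for all small $\zeta$ and all $\Lambda\ge1$.

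In (7), use the following centers:

- the midpoint between the positions of $q_i$ and $a_i$, with weight $2\Lambda_i^2e^{h'^2/2}$;
- the position of $a_i$, with weight $2\Lambda_i^2$;
- the positions of the $u_{i,l}$ and of $q_N$, with weight $1$.

As $h'\to\infty$, the first two kinds give exactly the first sum in $H^*$. The third kind gives the remaining terms with an error at most $C\zeta|y|^2$, where $C$ depends only on $J$. Together with Step 1, this shows that for every $\upsilon'>0$ there is an $h$ such that, for every $\Lambda\ge1$, some rescaled background satisfies
$$(1-\upsilon')H^*\le H\le(1+\upsilon')H^*.\tag{8}$$

**Step 3: the model problem.** Define $v=v(g)$ by $a_i=B$, $u_{i,l}=\sqrt{1+\eta}$, and $q_i=\Sigma_i(v)+\sqrt{g_i}/\Lambda_i$, recursively from $i=N$ downwards. Minimizing $H^*[y-v]$ over all real values of the coordinates $a_i$ leaves
$$\mathcal E(y)=\sum_{i=1}^N\big(\Lambda_i\{q_i-\Sigma_i(y)\}-\sqrt{g_i}\big)^2+\sum_{i,l}\big(u_{i,l}-\sqrt{1+\eta}\big)^2.$$
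Note that $\mathcal E(0)$ is bounded on $\mathcal G$, independently of $h$, $\Lambda$ and $B$.

Let $Y$ be a set of $q$- and $u$-coordinates. Let $i\ge0$ be maximal with $q_1,\dots,q_i\in Y$, and let $j$ count the $u_{i',l}\in Y$ with $i'\le i$. We claim that, for fixed $h$ and uniformly on $\mathcal G$,
$$\mathcal E(0)-\min_{y\ge0,\ \mathrm{supp}\,y\subset Y}\mathcal E(y)\to g_1+\dots+g_i+(1+\eta)j\qquad(\Lambda\to\infty).\tag{9}$$
To attain the right side, set those $j$ coordinates to $\sqrt{1+\eta}$, set all other $u$-coordinates and $q_{i+1},\dots,q_N$ to zero, and choose $q_i,\dots,q_1\ge0$ to cancel the first $i$ squares.

Conversely, every square is bounded at a minimizer. Suppose that $\Lambda_{i'}q_{i'}=o(1)$ there. Since $\Sigma_{i'}\ge0$, the $i'$-th square is at least $g_{i'}-o(1)$, and its boundedness gives $\Lambda_{i'}\Sigma_{i'}=O(1)$. If $i'<N$, nonnegativity then gives $u_{i',l}=o(1)$ for all $l$, and $\Lambda_{i'+1}q_{i'+1}=O(1/\Lambda)$. When $i<N$, this induction starts from $q_{i+1}=0$. It shows that the squares with index beyond $i$ gain at most $o(1)$ over their values at $y=0$. The other squares gain at most the right side of (9), which proves the claim.

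Maximizing the right side of (9) over $|Y|\le k-N$ gives $U_k(g)$. Any $y$ with some $a_i\le0$ has $H^*[y-v]\ge cB^2$. So for large $B$ and $k\ge N$, the minimizers use all $N-1$ coordinates $a_i$, and the sign constraints on these are inactive. For $k<N$ the minimum is at least $cB^2$.

For $k\ge N$ the minima are at most $\mathcal E(0)$, so by (8) passing from $H^*$ to $H$ changes them by $O(\upsilon')$. Choosing $\upsilon'$, $h$, $\Lambda$, $B$ and the background, in this order, proves the lemma. ∎

*Proof of Lemma 3.3.* Put $u=e_G-1$, $a=\int_{[-1,1]}\theta\,dG$, and
$$\bar u(x)=ax+\sum_jy_j(e_{t_j}(x)-1).$$
We have $\sup_\theta\|e_\theta\|<\infty$. Taylor expansion at the sites and the Cauchy–Schwarz inequality give $|a|\le\sqrt\Delta$ and
$$\|u-\bar u\|\le C\Big(\Delta+\sum_j\sqrt{y_j\Delta}\Big)\le C\min(\sqrt\Delta,\,r^{3/2}).$$
Hence $\|u\|\le Cr$. By linear independence, also $|y|^2\le C(Pu^2+\Delta)$. Since $1-D\ge cd^2$, we have $Pu=-\int(1-D)\,dG\le-c\Delta$. As $u$ is uniformly bounded on $I$, $\log(1+u)\le u-cu^2$ there. Now (5) gives
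$$\ell_Q(G)\le Pu-cPu^2+C\epsilon r\le C\epsilon r-cr^2,$$
which implies (a).

If $r=O(\epsilon)$, then (5) and the definition of $z_v$ give
$$\ell_Q(G)=-\int(1-D)\,dG+\epsilon\,v^\top Hy-\tfrac12P\bar u^2+o(\epsilon^2).$$
The region $\sqrt\epsilon<|\theta|\le1$ contributes at most $\Delta/\sqrt\epsilon=o(\epsilon)$ to $|a|$. Applying Cauchy–Schwarz on $|\theta|\le\sqrt\epsilon$, we get
$$\int(1-D)\,dG\ge\tfrac12|D''(0)|a^2-o(\epsilon^2).$$
The conditions $D'(t_j)=0$ say that $PX=0$ and $P(Xe_{t_j})=t_j$. Also $|D''(0)|=1-PX^2$. Expanding the square therefore gives, for all $a$ and $y$,
$$|D''(0)|a^2+P\bar u^2=(a+t\cdot y)^2+H[y].\tag{10}$$
The left side is positive unless $a=0$ and $y=0$. Taking $a=-t\cdot y$ shows that $H$ is positive definite.

Since $E_1=H[v]$, the last three displays prove the inequality in (b). For the measures specified there, the bound on $\int(1-D)\,dG$ is an equality and $a+t\cdot y=o(\epsilon)$, so equality holds.

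For (c), it suffices to consider $G$ with $\ell_Q(G)\ge0$. Then $r=O(\epsilon)$ by (a), so $G$ has an atom in $[-1,1]$, and $y$ has at most $k-1$ nonzero coordinates. Both bounds now follow from (b). ∎

*Proof of Lemma 3.4.* Call an atom *heavy* if its weight is at least $n^\delta$, and *light* otherwise. Let $\mathcal A$ be the set of discrete measures $F$ whose atoms are all heavy and lie in $[-1,t_J+1]$, and which satisfy
$$n/2\le|F|\le2n,\qquad\sup_I|e_F/n-1|\le n^{-2\delta}.$$
Define
$$W_k=\frac1{k!}\int_{F\in\mathcal A}\mathcal L(F)\prod_{l=1}^k\rho(dw_l)\,\pi(d\theta_l).$$
The set $\mathcal A$ does not depend on $x$, so $W_k$ is continuous in $x$.

**Step 1: the size of $W_k$.** We count powers of $n$, as in the analysis of overfitted mixtures by Rousseau and Mengersen [20].

Let $k\le J+1$ and let $y^*$ attain $E_k$. Choose $k-1$ of the sites $t_1,\dots,t_J$, including those where $y^*$ is nonzero. At each, put an atom within $n^{-1/4}$ of $t_j$ with weight in $n\epsilon_ny_j^*+[\sqrt n,2\sqrt n]$. Put one more atom within $n^{-1/2}$ of $-\epsilon_nt\cdot y^*$, with weight such that $|F|\in[n,n+\sqrt n]$.

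These configurations lie in $\mathcal A$ and have measure $n^{-1-\xi-\gamma(k-1)+o(1)}$. On them, (2) and Lemma 3.3(b) give $\mathcal L=n^{\gamma(E_1-E_k)+o(1)}$. This proves the lower bound in (a). In particular, $W_1\ge n^{-2}$ for large $n$.

For the upper bound, let $F=TG\in\mathcal A$ have $k$ atoms, of which $k'$ have weight at least $\sqrt n$. Then
$$n\ell_{P_n}(G)\le\gamma\{E_1-E_{k'}+o(1)\}\log n.$$
This is trivial if the left side is negative. Otherwise $r=O(\epsilon_n)$, so one of the $k'$ atoms lies in $[-1,1]$. Then $y$ is within $o(\epsilon_n)$ of a nonnegative vector with at most $k'-1$ nonzero coordinates, and Lemma 3.3(b) applies.

Average this bound with Lemma 3.3(a), using weights $1-\upsilon$ and $\upsilon$:
$$e^{n\ell_{P_n}(G)}\le n^{\gamma(E_1-E_{k'})+C\upsilon+o(1)}\prod_le^{-c\upsilon w_ld(\theta_l)^2}.$$
Integrating over $\theta_l$ gives a factor at most $C_\upsilon w_l^{-1/2}$. The largest weight is at least $n/(2k)$, and $\int_0^\infty(T/n)^ne^{n-T}dT=O(\sqrt n)$. So integrating over that weight first gives $O(k^3n^{-1-\xi})$. Each other weight above $\sqrt n$ gives $O(n^{-\gamma})$, and each remaining weight gives $O(n^{-2\delta\gamma})$. Since $\upsilon>0$ is arbitrary, (a) follows.

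The same computation with Lemma 3.3(a) alone gives, for all $k$ simultaneously,
$$W_k\le n^C(Cn^{-\delta/2})^k/k!.\tag{11}$$

**Step 2: a lower bound on $Z_s$.** By (5), uniformly in $F\in\mathcal A$ and $\theta\in\mathbb R$,
$$\sum_{i=1}^n\frac{e_\theta(x_i)}{e_F(x_i)}=D(\theta)+O(n^{-2\delta}),\tag{12}$$
and each summand is $O(1/n)$.

Fix $M$. In (3), keep the configurations made of $k$ atoms forming some $F\in\mathcal A$ and $j=s-k$ further atoms with $w_l,|\theta_l|\le M$. Require that the latter be selected by disjoint sets $A_1,\dots,A_j$ of sizes $1\le b_l\le M$. The remaining observations select every heavy atom with probability $1-o(1)$. So the contribution of these sets to the integrand is
$$(1-o(1))\,\mathcal L(F)\prod_{l=1}^je^{-w_l}\prod_{i\in A_l}\frac{w_le_{\theta_l}(x_i)}{e_F(x_i)}.\tag{13}$$
By (12), summing over disjoint sets of the given sizes turns the product into $(1+o(1))\prod_le^{-w_l}\{w_lD(\theta_l)\}^{b_l}/b_l!$. Integrate, sum over the sizes and over $k$, and let $M\to\infty$. This gives the lower bound in (b).

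**Step 3: an upper bound on $Z_s$.** We use the subordinator representation of Pitman and Yor [17, Proposition 21]. Let $\tau=\alpha$ if $\xi=0$. Otherwise let $\tau$ be gamma distributed with shape $\alpha/\xi$ and scale $\xi$. In both cases $\mathbb E\tau^s=V_s$.

Given $\tau$, let $\Phi$ be the random measure whose atoms form a Poisson process of intensity $\tau e^{-w}\rho(dw)\pi(d\theta)$, and let the observations select atoms of $\Phi$. Put $T=|\Phi|$ and
$$\mathbb M(\cdot)=\mathbb E[e^T\mathcal L(\Phi);\,\cdot\,].$$
Mecke's formula shows that $Z_s=\mathbb M(\text{exactly }s\text{ atoms are selected})$. Call an event *negligible* if its $\mathbb M$-measure decays faster than every power of $n$.

Since $\mathbb Ee^{uT}=\mathbb Ee^{\tau\psi(u)}=(1-u)^{-\alpha}$, the variable $T$ is $\mathrm{Gamma}(\alpha,1)$. By (2) and Lemma 3.3(a), $\mathbb M$ has total mass at most $n^C$, and outside a negligible event
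$$|T-n|\le\sqrt n\log n,\qquad r(\Phi/T)\le n^{-1/2}\log n.$$
Then $\sup_I|e_\Phi/n-1|=o(n^{-2\delta})$. Also $\int d^2\,d\Phi\le2\log^2n$, so every heavy atom lies in $[-1,t_J+1]$.

Let $T'$ be the total weight of the light atoms, and let $u=n^{-\xi-3\delta/2}$. Since $\int_0^{n^\delta}(e^{uw}-1)\rho(dw)=o(n^{-\xi})$,
$$\mathbb Ee^{(1-1/n)T+uT'}\le\mathbb Ee^{\tau\{\psi(1-1/n)+o(n^{-\xi})\}}=O(n^\alpha).$$
On $\{T\le2n\}$ we have $e^T\mathcal L(\Phi)\le n^Ce^{(1-1/n)T}$. By Markov's inequality, the event $T'>n^{\xi+2\delta}=n^{1-4\delta}$ is negligible.

Thus, outside a negligible event, the heavy part $F$ of $\Phi$ belongs to $\mathcal A$. Each heavy atom then fails to be selected with probability at most $e^{-cn^\delta}$, and there are at most $2n$ of them. So we may also assume that all heavy atoms are selected.

It remains to bound the $\mathbb M$-measure of the event that $F\in\mathcal A$ has $k$ atoms and exactly $j$ light atoms are selected. Given $\tau$, the heavy and light parts are independent. Expand as in (13), but allow sets $A_l$ of any positive size and drop their disjointness. By Mecke's formula, (12), and $1+z\le e^z$, the light atoms contribute a factor at most $(\tau\lambda_n)^j/j!$, where
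$$\lambda_n=\int\!\!\int_0^{n^\delta}\big(e^{w\{D(\theta)+Cn^{-2\delta}\}}-1\big)e^{-w}\rho(dw)\,\pi(d\theta)\le\lambda+Cn^{-\delta}.$$
Integration over the heavy part contributes at most $\tau^kW_k$. Averaging over $\tau$, we obtain
$$Z_s\le V_s\sum_{k\le s}W_k\frac{\lambda_n^{s-k}}{(s-k)!}+Z_s',$$
where $\sum_sZ_s'$ decays faster than every power of $n$. Since $W_1\ge n^{-2}$, this completes (b).

Now sum over $s$. We have $\sum_jV_{k+j}\lambda_n^j/j!\le C^kk!$, so by (11) the terms with $k>k^*$ total $o(n^{-2})$ for a large fixed $k^*$. This proves (c). ∎

### 3.2 Gaussian prior

With a Gaussian prior, the Poisson factor can be removed without changing any parameter of the model.

**Theorem 3.5.** *Fix any $\alpha,\sigma>0$, and consider the DPMM with prior $\mathcal N(0,\sigma^2)$.*

*(i) Let $\nu$ be supported on $\{N,\dots,2N\}$, or on at most $N$ integers that are all at least $N$. For every $\upsilon>0$ and every large $n$, there is $x\in\mathbb R^n$ for which the posterior of $K_n$ is within $\upsilon$ of $\nu$ in total variation.*

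*(ii) For any positive $R_N,\dots,R_{2N-1}$ and every large $n$, there is $x\in\mathbb R^n$ with $R(s|x)=R_s$ for $N\le s<2N$.*

*In both cases the data lie in a bounded interval that does not depend on $n$.*

*Remark.* Every finitely supported distribution on the integers has a translate to which (i) applies. In particular, the posterior can have any number of modes, with prescribed gaps and nearly prescribed masses, and with arbitrarily little mass between them.

*Proof.* Choose an admissible set containing the support of $\nu$, or the set $\{N,\dots,2N\}$ for (ii). Take the data constructed above and add a constant $b$ to every observation. This is equivalent to keeping the data and using the prior $\mathcal N(-b,\sigma^2)$, to which (A) and (B) apply with
$$\lambda=\frac1{\sqrt{2\pi}\,\sigma}\int\psi(D(\theta))\,e^{-(\theta+b)^2/(2\sigma^2)}\,d\theta.$$
As $\psi\circ D$ is integrable, $\lambda\to0$ when $b\to\infty$. Fix $b$ with $\alpha\lambda<\upsilon$ for (i), or with $\alpha\lambda<\min_sR_s$ for (ii). ∎

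## 4 Extension to Pitman–Yor Mixtures

A positive discount parameter makes the prior number of clusters grow polynomially. It does not reduce the freedom found above.

**Theorem 4.1.** *Let $\alpha>0$ and $0<\xi<1$. Theorem 3.5 holds unchanged for the PYPMM. Theorem 3.1 holds with a constant that may depend on $\xi$, and with two changes. The threshold in (ii) becomes $(\alpha+\xi s)\lambda$. The limit in (i) becomes the law of $k+j$, where $k\sim\nu$ and*
$$\mathbb P(j\mid k)=\frac{(k+\alpha/\xi)_j}{j!}\,(\xi\lambda)^j(1-\xi\lambda)^{k+\alpha/\xi},\qquad j\ge0.$$

*Proof.* Statements (A) and (B) were proved for all $\xi$. Since $V_{k+j}=V_k\,\xi^j(k+\alpha/\xi)_j$, the displayed law is $\mu_k$. As before, $\lambda\le C/|\Theta|$ for the uniform prior, and translation makes $\lambda$ arbitrarily small for the Gaussian prior. As $\lambda\to0$, each $\mu_k$ with $k\in\mathcal K$ tends to the point mass at zero, and the thresholds tend to zero. ∎

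## 5 Independent Samples

Exact posterior masses require carefully tuned data, but the pattern of rises and falls survives random sampling. Take $\mathcal K=\{N,\dots,2N\}$, arrange that $(\alpha+2N\xi)\lambda<1$, and let $p$ be a vertex of $[-\beta,\beta]^N$. An independent sample of size $n$ from $Q_{\epsilon_n,v(g)}$ satisfies (5) in probability, because its frequencies fluctuate by $O_P(n^{-1/2})=o_P(\epsilon_n)$. By the proof of (B), with probability tending to one, $R(N+i-1|x)-1$ has the sign of $p_i$ for every $i$.

*Remark.* For a sample from a background itself we have $v=0$ and $S_k=1-k$. In the DPMM, Lemma 3.4 then gives $R(s|x)\to\alpha\lambda/s$ in probability. So the divergence of $R(s|x)$ asserted in [21, Corollary 3.3] needs further hypotheses. Translating the background also shows that the constant in [21, Theorem 3.4] must depend on the distribution of the data. We use neither statement.

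We now fix the sampling distribution and write $\chi_s(Q)=L_{s+1}(Q)-L_s(Q)\ge0$.

**Theorem 5.1.** *Let $x_1,x_2,\dots$ be independent with a compactly supported law $Q$. Suppose that $\pi$ has a density bounded away from zero on a neighborhood of the convex hull of the support of $Q$. In both the DPMM and the PYPMM,*
$$n^{-1}\log R(s|x)\to\chi_s(Q)\qquad\text{almost surely}.$$
*These rates have the following properties.*

*(i) For any positive $g_1,\dots,g_N$ there are a finitely supported $Q$ and $c>0$ with $\chi_{N+i-1}(Q)=cg_i$ for $1\le i\le N$.*

*(ii) For every compactly supported $Q$ and every $M>N$,*
$$\sum_{s=N}^{M-1}\chi_s(Q)\le(M+N)\sum_{s=N}^{2N}\chi_s(Q).$$

*Remark.* Taking $M=2N+2$ gives $\chi_{2N+1}\le(3N+1)(\chi_N+\dots+\chi_{2N})$. So the range in (i) cannot be extended by two more terms.

*Proof.* Moving atoms into the convex hull of the support of $Q$ does not decrease the likelihood. So $L_s(Q)$ is attained, and $L_s(P_n)\to L_s(Q)$ by the uniform law of large numbers.

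For block sizes $n_1,\dots,n_s$,
$$\prod_l(1-\xi)_{n_l-1}\le\prod_ln_l!\le(en)^se^{-n}\prod_ln_l^{n_l}.$$
Summing over allocations with these sizes, and then over the at most $n^s$ size vectors, gives $Z_s\le V_s(en^2)^se^{nL_s(P_n)}$.

For a lower bound, restrict (3) so that the weights and locations of $F/n$ lie in a small fixed neighborhood of a nearly optimal configuration with $s$ positive weights. This set has measure at least $cn^{-\xi s}$, and $\Pi(F)\to1$ uniformly on it. Hence $n^{-1}\log Z_s\to L_s(Q)$, which gives the stated limit.

For (i), apply Lemma 3.2 with $\mathcal K=\{N,\dots,2N\}$, $\mathcal G=\prod_i[g_i/2,2g_i]$ and $\upsilon=\min_ig_i/8$. By Lemma 3.3(c), uniformly in $g'\in\mathcal G$,
$$\big|2\epsilon^{-2}\chi_{N+i-1}(Q_{\epsilon,v(g')})-g_i'\big|\le2\upsilon+o(1).$$
The rates are continuous in $g'$. For a small fixed $\epsilon$, the Poincaré–Miranda theorem gives (i) with $c=\epsilon^2/2$.

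For (ii) we adapt Rockafellar's sign-preserving decomposition into elementary vectors [19]. Let $G$ and $G'$ attain $L_N(Q)$ and $L_M(Q)$, and assume that $\Psi_0=G'-G$ is nonzero. Let $I$ be a nondegenerate compact interval containing the support of $Q$. Let $\mathcal C$ be the set of signed measures $\Psi$ on the support of $\Psi_0$ such that

- each nonzero atom of $\Psi$ has the sign of the corresponding atom of $\Psi_0$, and
- $e_\Psi e_{\Psi_0}\ge0$ on $I$.

This is a closed pointed convex cone of dimension at most $M+N$, and it contains $\Psi_0$. So $\Psi_0$ is a sum of at most $M+N$ elements $\Psi_i$ lying on extreme rays.

Let $\Psi$ lie on an extreme ray and have $b$ negative atoms. Then $b\le N$, and by Descartes' rule $e_\Psi$ has at most $2b$ real zeros. Suppose that $\Psi$ has at least $b+2$ positive atoms. By counting dimensions, its support carries a signed measure $\Psi'$, not proportional to $\Psi$, such that $e_{\Psi'}$ vanishes at those zeros to at least the same orders. Then $e_{\Psi'}/e_\Psi$ is bounded on $I$, so $\Psi\pm u\Psi'\in\mathcal C$ for small $u$. This contradicts extremality.

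Therefore each $F_i=G+\Psi_i$ has at most $2N+1$ atoms. It is a nonnegative measure, because $\Psi_i\ge-\Psi_0^-\ge-G$. At points of $I$ where $e_{\Psi_0}\ne0$, the numbers $u_i=e_{\Psi_i}/e_G$ have a common sign and their sum exceeds $-1$. Hence $1+\sum_iu_i\le\prod_i(1+u_i)$ there, and by continuity on all of $I$. Taking logarithms and integrating,
$$L_M-L_N\le\sum_iQ\log\frac{e_{F_i}}{e_G}\le\sum_i\big(L_{2N+1}-L_N+\log|F_i|\big).$$
Finally, $\sum_i\log|F_i|\le\sum_i\Psi_i(\mathbb R)=0$, which proves (ii). ∎

## 6 Discussion

The log-concavity of the Dirichlet process prior on the number of clusters does not pass to the posterior, even for bounded one-dimensional data. Up to a shift, any finitely supported shape can be approximated. In particular, an equal-tailed credible interval for $K_n$ may consist almost entirely of values with negligible posterior probability.

We have not characterized all limits of posteriors. Our construction spends roughly one permanent cluster on each additional mode, and we do not know whether a limit can put half its mass on $1$ and half on $3$. The obstruction in Theorem 5.1(ii) concerns exponential growth rates only. It also leaves open whether the $N+1$ rates $\chi_N,\dots,\chi_{2N}$ are free.

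The sample sizes in our proofs are very large, and we have not quantified them. It would be useful to know how many modes $n$ observations can produce. Our data also lie far from every unit-variance Gaussian mixture. Whether the posterior is eventually unimodal for samples from such a mixture is a natural next question.
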